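# Learning Minimum Volume Sets and $p$-Values of Log-Concave Densities in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric anomaly detection in $\mathbf R^d$ when the number $n$ of nominal samples is far below $e^d$. The nominal density is only assumed to be log-concave. We construct an estimate with Kullback–Leibler loss $O(d\log^7d/\log n)$. Given a fixed slack in coverage, the same bound holds for the logarithm of the volume ratio between its acceptance regions and the true minimum volume sets. We show that no method does better than order $d/\log n$. A second upper bound shows that polynomially many samples suffice to match the $d$-th root of the minimum volume within any fixed factor $1+\varepsilon$. The optimal $p$-value is much easier to learn than the density: if the log-density has variance of order $d$, quasi-polynomially many samples suffice. The proofs rest on a low-complexity approximation of log-concave laws in the convex order. The results concern sample size, and the estimator is not computationally efficient.

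## 1 Introduction

An anomaly detector uses nominal training data to choose an acceptance region, and it flags the test points that fall outside. At a given false alarm level the ideal region is a minimum volume (MV) set of the nominal density. A single function, the multivariate $p$-value, encodes all of these sets.

Root, Saligrama and Qian [RSQ16], following [He06, ZS09], estimate this $p$-value by ranking nearest neighbor distances. Their target is high dimensional data, and their premise is that ranking a test point is easier than estimating a density or its level sets. Their consistency proof keeps $d$ fixed. It uses neighborhoods of radius about $n^{-3/(5d)}$, which are small only when $\log n\gg d$. This leaves open what a non-parametric detector can achieve when $\log n\ll d$.

We answer this question for log-concave densities, which include the uniform density on every convex body. Up to a power of $\log d$, the minimax log-likelihood loss is $d/\log n$, and so is the minimax excess log-volume of an acceptance region. We also make the premise of [RSQ16] precise. Under a quantitative form of their no-flat-spots condition, the $p$-value can be learned from quasi-polynomially many samples, although bounded log-likelihood loss still requires exponentially many.

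Our method represents the nominal law as the image of a Gaussian under the optimal transport map. Smoothing this map makes it nearly a polynomial of low degree, but shrinks the law in the convex order. We show that adding a small multiple of the identity map undoes the shrinkage. Hence two log-concave laws whose maps have nearly the same low-degree part dominate each other after a slight dilation. Their negative log-densities are convex, so one score serves for both.

Scott and Nowak [SN06] learn MV sets within classes of bounded complexity. Gao, Shan, Srinivas and Vijayaraghavan [GSSV25a, GSSV25b] give efficient high dimensional algorithms for arbitrary distributions. Their benchmark is the best ball, union of balls or ellipsoid, whereas ours is the best measurable set. Log-concave density estimation has squared Hellinger rate $n^{-2/(d+1)}$ in fixed dimension, up to logarithms [KS16, KDR19]. That theory is informative only for exponentially large $n$. For smaller $n$, the best upper bound we know of comes from fitting a Gaussian. It has loss $O(d)$ by the slicing theorem [BM11, KL25], and loss of order $d$ already for the cube. Eldan [El11] showed that polynomially many samples cannot determine the volume of a convex body within a constant factor. Bizeul and Klartag [BK25] study Lipschitz regression under log-concave laws in the subexponential regime.

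Several of our tools have precedents. The diffusion attached to a transport map is studied in [Ko14, KK15]. Lemma 4(a) adapts a third-derivative computation that we recall from [CK26], where it is made for moment maps. An averaged Lipschitz bound like Lemma 4(b) is known for the Brownian transport map [MS24]. Contractions are linked to the convex order in [Ha04, GJ20]. Comparisons of norms like Lemma 5(a) are known from stochastic localization, through [EL14] and later work of Bizeul and Klartag. Our lower bound uses random polytopes in the manner of [Na03].

Section 2 sets up the problem. Section 3 reduces volume and $p$-value guarantees to two properties of a score. Section 4 constructs the score and bounds its loss. Section 5 alters it to imitate the $p$-value. Section 6 gives the volume bound and its converse, and Section 7 states the algorithm.

## 2 Problem Setting & Motivation

We observe a sample $S$ of $n$ independent points from an unknown density $f_0=e^{-V}$, where $V:\mathbf R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. The law of $f_0$ is $\mathbf P_0$. An acceptance region $A$ has false alarm probability $1-\mathbf P_0(A)$. An anomaly with bounded density is missed with probability at most a constant times $\operatorname{vol}(A)$. The ideal region at level $\alpha$ is therefore

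$$U_{1-\alpha}\in\arg\min\{\operatorname{vol}(A):\mathbf P_0(A)\ge1-\alpha\}.$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. In the upper bounds we assume $d\ge2$ and $d^{C_0}\le n\le e^d$, for a large absolute constant $C_0$. In particular $d$ is large. Our rate is

$$r_n=\min\Big\{\frac{\log^7d}{\log n},\ \Big(\frac{\log d}{\log n}\Big)^{1/4}\Big\}.$$

We split $S$ into parts $S_1,S_2,S_3$ of nearly equal size.

We write $h$ for differential entropy, $D$ for Kullback–Leibler divergence, and $Z$ for a standard Gaussian vector with law $\gamma$. For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. For random vectors, $\|\xi\|_2^2=\mathbf E|\xi|^2$. If $M$ is symmetric with positive part $M_+$, then $\|M_+\|$ is the distance from $M$ to the negative semidefinite cone. It is therefore convex and monotone in $M$.

A random vector is *isotropic* if it has mean zero and identity covariance. A log-concave vector is *regular* if its potential $V$ is smooth and $aI\preceq\nabla^2V\preceq bI$ for some $a,b>0$. Regular isotropic laws are dense among isotropic log-concave laws in Wasserstein distance: multiply by $e^{-a|x|^2}$, convolve with a narrow Gaussian, and normalize.

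We write $U\le_{cx}X$ if $\mathbf EF(U)\le\mathbf EF(X)$ for every convex $F$. For $a,b>0$ and any coupling, convexity gives

$$U\le_{cx}aX,\quad U'\le_{cx}bX\quad\Longrightarrow\quad U+U'\le_{cx}(a+b)X.\tag{1}$$

If $X$ has convex potential $V$ and $U\le_{cx}X$, then $h(U)\le\mathbf EV(U)\le\mathbf EV(X)=h(X)$, as in [CZ94].

We use the following known results.

**(F1)** An isotropic log-concave $X$ satisfies $\operatorname{Var}u(X)\le\psi^2\,\mathbf E|\nabla u(X)|^2$, where $\psi=C\sqrt{\log d}\ge1$ [Kl23].

**(F2)** A log-concave $X$ with potential $V$ satisfies $\operatorname{Var}V(X)\le d$ [FMW16]. A log-concave density on the line with variance $s^2$ is at most $1/s$.

**(F3)** If $X$ is regular, the unique optimal coupling of $Z$ and $X$ for quadratic cost is $X=T(Z)$. The *Brenier map* $T=\nabla\varphi$ is a smooth diffeomorphism, and $H=\nabla^2\varphi$ lies between two positive multiples of $I$ [Ca00, CF19].

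**(F4)** Under a smooth positive log-concave density $e^{-V}$, smooth compactly supported vector fields $w$ satisfy

$$\mathbf E(\langle\nabla V,w\rangle-\operatorname{div}w)^2=\mathbf E\operatorname{tr}\big((\nabla w)^2\big)+\mathbf E\langle\nabla^2V\,w,w\rangle.\tag{2}$$

If $\nabla g\,\nabla g^{\top}\preceq k\,\nabla^2V$ for a function $k\ge0$, then $\operatorname{Var}g\le\mathbf Ek$. This is the Brascamp–Lieb inequality [BL76].

**(F5)** Let $M$ be a bounded smooth map from $\mathbf R^d$ to symmetric $d\times d$ matrices, with $\sum_i(\partial_iM)^2\preceq b^2I$. Then $M(Z)\succeq\mathbf EM-aI$ except with probability $d\exp(-2a^2/(\pi^2b^2))$. This is the Maurey–Pisier inequality [Pi86], applied to the trace exponential, followed by the bound for matrix Gaussian series [Tr12].

We also use the Ornstein–Uhlenbeck semigroup

$$P_su(z)=\mathbf Eu\big(e^{-s}z+\sqrt{1-e^{-2s}}\,Z\big).$$

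Its generator is $\mathcal A=\Delta-\langle z,\nabla\rangle$. It multiplies Hermite polynomials of degree $j$ by $e^{-sj}$, and $\nabla P_s=e^{-s}P_s\nabla$. Jensen's inequality gives $P_sT(Z)\le_{cx}T(Z)$.

## 3 The $p$-value

Let $X\sim f_0$. The $p$-value of a test point $\eta$ is

$$p(\eta)=\mathbf P\big(f_0(X)\le f_0(\eta)\big)=\mathbf P\big(V(X)\ge V(\eta)\big).$$

When $f_0$ has no flat spots, $\{p\ge\alpha\}$ is an MV set. We measure the distance from flatness by $v^2=\operatorname{Var}V(X)$. For example, suppose $f_0\propto\exp(-\|x\|_K^q)$ for any norm $\|\cdot\|_K$ and $q\ge1$. Then $\|X\|_K^q$ has a Gamma law and $v^2=d/q$.

Given a score $W:\mathbf R^d\to\mathbf R$ chosen independently of $S_3$, define

$$\hat p_W(\eta)=\frac1{|S_3|}\sum_{x\in S_3}\mathbb I_{\{W(x)\ge W(\eta)\}},\qquad A_\alpha=\{\hat p_W\ge\alpha\}.\tag{3}$$

**Lemma 1.** *With probability at least $1-1/n$ the following hold.*

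*(a) $\mathbf P_0(A_\alpha)\ge1-\alpha-n^{-1/4}$ for all $\alpha\in(0,1)$.*

*(b) If $e^{-W}$ is a density and $D(f_0\|e^{-W})\le L$, then for all $2n^{-1/4}\le\delta<\alpha<1$,*

$$\operatorname{vol}(A_\alpha)\le e^{8(L+1)/\delta}\operatorname{vol}(U_{1-\alpha+\delta}).$$

*(c) If $\operatorname{Var}(V(X)-W(X))\le b^2$ with $b\ge1$, then*

$$\int|\hat p_W-p|\,d\mathbf P_0\le8(b/v)^{2/3}+n^{-1/4}.$$

**Proof.** By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that the empirical and true laws of $W(X)$ differ by at most $n^{-1/4}$ on every half-line. We have $A_\alpha=\{W\le w\}$, where $w$ is the $\lceil\alpha|S_3|\rceil$-th largest sample score. This gives (a), and also $\mathbf P_0(W\ge w)\ge\alpha-n^{-1/4}$.

(b) Since $\mathbf E(V-W)_+\le\mathbf Ee^{V-W}\le1$, we have $\mathbf E(W-V)_+\le L+1$. The set $U_{1-\alpha+\delta}\cap\{W\ge w\}$ has probability at least $\delta/2$. By Markov's inequality, $V\ge w-4(L+1)/\delta$ on a part of it with probability at least $\delta/4$. Hence

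$$\operatorname{vol}(U_{1-\alpha+\delta})\ge\tfrac\delta4\,e^{w-4(L+1)/\delta}.$$

On the other hand $\operatorname{vol}(A_\alpha)\le e^w$, because $e^{-W}$ integrates to one.

(c) We may assume $v\ge b$. Adding an independent standard exponential variable to $V(X)$ produces the density $y\mapsto e^{-y}\operatorname{vol}\{V\le y\}$. It is log-concave by Brunn–Minkowski, so it is at most $1/v$ by (F2). Thus $V(X)$ falls in any interval of length $\ell$ with probability at most $2(\ell+1)/v$.

Let $X'$ be an independent copy of $X$, and let $a=(b^2v)^{1/3}\ge1$. Suppose $V$ and $W$ order $X,X'$ differently. Then either $|V(X)-V(X')|\le a$, or the two values of $V-W$ differ by at least $a$. The total probability is at most $6a/v+2b^2/a^2=8(b/v)^{2/3}$. ∎

## 4 Score Functions Based on Optimal Transport and Their Loss

### 4.1 Score Functions

We first whiten the data with the empirical mean and covariance of $S_1$. We then choose $\hat W$ to minimize the average score on $S_2$ over a finite family $\mathcal W$ of convex functions. This family depends only on $d$ and $n$. All our error criteria are affine invariant, so they may be evaluated in the whitened coordinates.

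**Theorem 2.** *There is a choice of $\mathcal W$ such that $e^{-\hat W}$ is a log-concave density and, for every log-concave $f_0$, with probability at least $1-n^{-1/2}$,*

$$D(f_0\|e^{-\hat W})\le Cd\,r_n.$$

The proof has four steps.

1. We replace each potential by a Lipschitz one at constant cost.
2. We bound the first two derivatives of the Brenier map.
3. We trap a smoothed Brenier map between $X$ and $(1+\varepsilon)X$ in the convex order. This gives the first term of $r_n$.
4. We show that entropy is stable under small perturbations, with no logarithmic loss. This gives the second term.

### 4.2 Theory: Approximation in the Convex Order

Let $\zeta$ have density proportional to $e^{-16d^2|x|}$, independently of everything else. Then $\mathbf E|\zeta|=1/(16d)$ and $\|\zeta\|_2\le1/(8d)$. Adding $\zeta$ to a log-concave vector gives a convex, $16d^2$-Lipschitz potential.

**Lemma 3.** *Let $X$ be isotropic and log-concave, and let $W_X$ be the potential of $X+\zeta$. Then $\mathbf EW_X(X)\le h(X)+4$.*

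**Proof.** We first show that every centered $\xi$ with $|\xi|\le1/16$ satisfies $\xi\le_{cx}X$. After subtracting an affine function, it suffices to test convex $F$ with $F\ge F(0)=0$. Let $|y|\le1/16$, and let $q$ be a subgradient of $F$ at $y$. Then

$$F(y)\le|q|/16,\qquad F(x)\ge\langle q,x\rangle_+-|q|/16\quad\text{for all }x.$$

By (F2), $\mathbf E\langle q,X\rangle_+\ge|q|/8$. Hence $\mathbf EF(X)\ge F(y)$, as required.

Let $N=\lceil16d|\zeta|\rceil$. Its mean is at most $2$, so its Shannon entropy is at most $2$. Given $N$, we have $\zeta\le_{cx}(N/d)X$, and so $X+\zeta\le_{cx}(1+N/d)X$ by (1). Therefore

$$h(X+\zeta)\le2+h(X)+d\,\mathbf E\log(1+N/d)\le h(X)+4.$$

Finally, Jensen's inequality gives $\mathbf EW_X(X)\le\mathbf EW_X(X+\zeta)=h(X+\zeta)$. ∎

**Lemma 4.** *Let $X$ be centered and regular, with $T$ and $H$ as in (F3).*

*(a) $\mathbf E\|\nabla H\|^2\le\frac12\|\mathbf EH\|^2$.*

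*(b) If $X$ is isotropic and $\Lambda=53\psi\log d$, then*

$$\mathbf EH\succeq\psi^{-1}I,\qquad\mathbf E\|(H-\Lambda I)_+\|^2\le d^{-100}.$$

**Proof.** The change of variables formula reads $V(T(z))=|z|^2/2+\log\det H(z)+\text{const}$. Differentiating it once shows that

$$\mathcal Lu:=\operatorname{div}(H^{-1}\nabla u)-\langle z,H^{-1}\nabla u\rangle=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla V(T),\nabla u\rangle.$$

Differentiating it twice in a unit direction $e$ gives

$$\mathcal L\langle He,e\rangle=-1+\operatorname{tr}\big((H^{-1}\partial_eH)^2\big)+\langle\nabla^2V(T)He,He\rangle.\tag{4}$$

The last two terms are nonnegative.

The operator $\mathcal L$ is the weighted Laplacian of the complete metric $H$ with the finite measure $\gamma$. Hence it is essentially self-adjoint on $C_c^\infty$, and its diffusion does not explode [BGL14, Chapter 3]. Let $Q_\tau$ be its semigroup. Suppose $u$ is smooth and bounded, $g$ is continuous and bounded, and $\mathcal Lu\ge g$. Itô's formula and localization give

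$$Q_\tau u\ge u+\int_0^\tau Q_sg\,ds,\qquad\text{and hence}\qquad\mathbf Eg\le0.\tag{5}$$

(a) At a given point, choose orthonormal coordinates in which $H$ is diagonal with entries $\lambda_i$. By (4) and the chain rule,

$$\mathcal L\Big(\tfrac13\operatorname{tr}H^3\Big)\ge-\|H\|^2+\sum_{i,j,k}\varphi_{ijk}^2\Big(\frac{\lambda_i^2}{\lambda_j\lambda_k}+\frac{\lambda_i}{\lambda_k}+\frac{\lambda_j}{\lambda_k}\Big).$$

The tensor $\varphi_{ijk}$ is symmetric. Each of the three ratios has geometric mean one over the permutations of $(i,j,k)$. So the sum is at least $3\|\nabla H\|^2$.

Apply (5) with $g=\min(3\|\nabla H\|^2,N)-\|H\|^2$ and let $N\to\infty$. Together with the Gaussian Poincaré inequality, this gives

$$3\,\mathbf E\|\nabla H\|^2\le\mathbf E\|H\|^2\le\|\mathbf EH\|^2+\mathbf E\|\nabla H\|^2.$$

(b) We first bound the spectral gap of $\mathcal L$. Write $u\in C_c^\infty$ as $u=\tilde u\circ T$. The field $w=H^{-1}\nabla u$ equals $(\nabla\tilde u)\circ T$, and

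$$\operatorname{tr}\big((\nabla w)^2\big)=\|H^{1/2}\nabla^2\tilde u(T)H^{1/2}\|^2\ge0.$$

By (2) for $\gamma$, and then (F1),

$$\mathbf E(\mathcal Lu)^2\ge\mathbf E|\nabla\tilde u(X)|^2\ge\psi^{-2}\operatorname{Var}u.$$

Thus the spectral gap is at least $1/\psi$.

Fix a unit vector $e$ and put $q=\langle He,e\rangle$. The function $\langle T,e\rangle$ has variance one, and its Dirichlet energy for $\mathcal L$ is $\mathbf Eq$. Hence $\mathbf Eq\ge1/\psi$. Also $\mathbf Eq=\mathbf E\langle X,e\rangle\langle Z,e\rangle\le1$.

By (4) and (5), $q\le Q_\tau q+\tau$. Take $\tau=\psi$, multiply by $q$ and integrate. This gives $\operatorname{Var}q\le e^{-1}\operatorname{Var}q+\psi$, so $\mathbf Eq^2\le3\psi$. Consequently $\mathbf E\|H\|^2\le\mathbf E(\operatorname{tr}H)^2\le3\psi d^2$.

The inequality $q\le Q_\tau q+\tau$ holds for every $e$, so

$$H-(1+\tau)I\preceq Q_\tau H-\mathbf EH.$$

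By the spectral gap, the right side has mean squared norm at most $3\psi d^2e^{-2\tau/\psi}$. Take $\tau=52\psi\log d$. ∎

The next lemma is the main approximation result.

**Lemma 5.** *There is $\kappa=C\log^3d$ with the following property. Let $X$ be isotropic and regular, and let $F$ be convex and $1$-Lipschitz.*

*(a) $\mathbf EF(Z/\kappa)\le\mathbf EF(X)+d^{-20}$.*

*(b) For $0<\varepsilon\le1$, define $s$ by $\Lambda\kappa(1-e^{-s})=\varepsilon$, and set $Y=P_sT(Z)+\varepsilon Z/\kappa$. Then*

$$\mathbf EF(X)-d^{-20}\le\mathbf EF(Y)\le\mathbf EF((1+\varepsilon)X)+d^{-20}.$$

**Proof.** Convolving $F$ with a Gaussian of standard deviation $d^{-22}$ changes it by at most $d^{-21}$. For (a) and the left inequality in (b), we may therefore assume that $F$ is smooth with $0\preceq\nabla^2F\preceq d^{22}I$, provided we obtain error $d^{-21}$.

(a) Let $\rho=e^{-s_0}=c/(\psi\Lambda\sqrt{\log d})$ and $\kappa=2\psi/\rho$. Put

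$$H'=H-(H-\Lambda I)_+,\qquad M=P_{s_0}H'.$$

Then $0\preceq H'\preceq\Lambda I$, and $\mathbf EM\succeq(\psi^{-1}-d^{-50})I$ by Lemma 4(b). We have

$$\partial_iM(z)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbf E\big[Z_iH'(\rho z+\sqrt{1-\rho^2}\,Z)\big].$$

Bessel's inequality gives $\sum_i(\partial_iM)^2\preceq2\rho^2\Lambda^2I$. For small $c$, (F5) shows that $M\succeq I/(2\psi)$ except with probability $d^{-100}$.

The map $G=P_{s_0}T$ is centered and has symmetric Jacobian $\nabla G\succeq\rho M\succeq0$. Thus $\mathbf E\operatorname{tr}(I/\kappa-\nabla G)_+\le d^{-99}$. Convexity and the Gaussian covariance identity give

$$\begin{aligned}\mathbf EF(G)-\mathbf EF(Z/\kappa)&\ge\mathbf E\langle\nabla F(Z/\kappa),G-Z/\kappa\rangle\\&=\frac1\kappa\int_0^\infty e^{-u}\,\mathbf E\operatorname{tr}\big[\nabla^2F(Z/\kappa)\,P_u(\nabla G-I/\kappa)\big]\,du\ \ge\ -d^{-77}.\end{aligned}$$

Since $G(Z)\le_{cx}X$, this proves (a).

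(b) Consider the maps $U_u(z)=P_uT(z)+\Lambda(1-e^{-u})z$. They satisfy $U_0(Z)=X$, $U_s(Z)=Y$ and $\partial_uU_u=\mathcal AU_u+\Lambda z$. Their Jacobians

$$H_u=\Lambda I+e^{-u}P_u(H-\Lambda I)$$

are symmetric and positive semidefinite. Gaussian integration by parts gives

$$\frac d{du}\mathbf EF(U_u)=\mathbf E\operatorname{tr}\big[\nabla^2F(U_u)\,(\Lambda H_u-H_u^2)\big].\tag{6}$$

Only eigenvalues of $H_u$ above $\Lambda$ can contribute negatively. Let $R=(H_u-\Lambda I)_+$. Then $\Lambda H_u-H_u^2\succeq-\Lambda R-R^2$. By Jensen's inequality and Lemma 4(b), $\mathbf E\|R\|^2\le d^{-100}$. Hence (6) is at least

$$-d^{22}\big(\Lambda\sqrt d\,d^{-50}+d^{-100}\big)\ge-d^{-21}.$$

Since $s\le1$, integration proves the left inequality.

For the right inequality, put $F_\varepsilon(x)=F((1+\varepsilon)x)$. Convexity gives

$$F(Y)\le\frac{F_\varepsilon(P_sT(Z))+\varepsilon F_\varepsilon(Z/\kappa)}{1+\varepsilon}.$$

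Now use $P_sT(Z)\le_{cx}X$ and part (a). ∎

For the fourth step we change coordinates. Call a centered regular vector *balanced* if its Brenier map satisfies $\mathbf EH=I$.

Every isotropic regular $X$ has a balanced linear image. To see this, let $m(A)$ be the maximum of $\mathbf E\langle AX,Z\rangle$ over all couplings. This function is convex, homogeneous and positive for $A\ne0$. It therefore has a minimizer $A$ on $\{\det A=1\}$. The optimal coupling at $A$ is unique, so $m$ is differentiable there. Its derivative in the direction $BA$ is $\operatorname{tr}(B\,\mathbf EH)$, where $H$ belongs to $AX$. This vanishes for all traceless $B$, so $\mathbf EH$ is a positive multiple of $I$. It remains to rescale $A$.

For a balanced vector, Lemma 4(a) says that the Hermite expansion of $T$ satisfies

$$T(z)=z+\sum_{j\ge2}T_j(z),\qquad\sum_{j\ge2}j(j-1)\|T_j\|_2^2\le d/2.\tag{7}$$

In particular the covariance is at most $(1+d/4)I$. So the balancing matrix of an isotropic vector has operator norm at most $\sqrt d$.

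We also need a form of the Harnack inequality for the heat equation. Let $\|\xi\|_2\le r\sqrt d$, and let $Z$ be independent of the square-integrable pair $(U,\xi)$. Let $g_\sigma$ be the density of $U+\sigma Z$, and put $\bar\sigma^2=\sigma^2+r\sigma$. By Cauchy–Schwarz,

$$\frac{|a+b|^2}{\bar\sigma^2}\le\frac{|a|^2}{\sigma^2}+\frac{|b|^2}{r\sigma}.$$

Hence $g_{\bar\sigma}(y+b)\ge(\sigma/\bar\sigma)^dg_\sigma(y)e^{-|b|^2/(2r\sigma)}$, and

$$\mathbf E[-\log g_{\bar\sigma}(U+\xi+\sigma Z)]\le h(U+\sigma Z)+rd/\sigma.\tag{8}$$

**Lemma 6.** *Let $X$ be balanced and $0<r\le1$. If $U\le_{cx}X$ and $\|\xi\|_2\le r\sqrt d$, then under any coupling*

$$h(U+\xi)\le h(X)+10r^{1/3}d+4.$$

**Proof.** Let $\Phi(r)$ be the supremum of $h(U+\xi)-h(X)$ over such pairs. Lemma 3 and a linear change of variables give a convex Lipschitz potential $W$ with $\mathbf EW(X)\le h(X)+4$. Since $h(U+\xi)\le\mathbf EW(U+\xi)$, the function $\Phi$ is finite and $\limsup_{r\to0}\Phi(r)\le4$.

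Set $\sigma=r^{2/3}$ and $\rho=e^{-s}=r^{1/3}$. By (8),

$$h(U+\xi)\le h(U+\xi+\sigma Z)\le h(U+\sigma Z)+\rho d.$$

By (7), $\|P_sT(Z)-\rho Z\|_2\le\rho^2\sqrt d/2$. Thus $\sigma Z$ differs from $\rho P_sT(Z)$ by at most $r\sqrt d/2$ in $L^2$. Using (1), we can write

$$U+\sigma Z=(1+\rho)(U'+\xi'),\qquad U'\le_{cx}X,\qquad\|\xi'\|_2\le r\sqrt d/2.$$

Therefore $\Phi(r)\le\Phi(r/2)+2r^{1/3}d$. Iterate and sum the geometric series. ∎

Taking $U=0$, $\xi=Z$ and $r=1$ recovers the entropic form of the slicing theorem [BM11, KL25]. We claim no novelty for that case.

### 4.3 Proof of Theorem 2

Let $t=\lfloor\log n/(4\log(d+1))\rfloor$. The polynomial maps $\mathbf R^d\to\mathbf R^d$ of degree at most $t$ form a space of dimension at most $dn^{1/4}$. Partition its $L^2(\gamma)$-ball of radius $2\sqrt d$ into cells of diameter at most $d^{-20}$. The logarithm of the number of cells can be kept below $Cdn^{1/4}\log d$. We assign a Brenier map to the cell that contains its Hermite truncation at degree $t$.

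*The first family.* Suppose $\varepsilon=\log^7d/\log n$ is at most one. Otherwise this family is not needed. Classify isotropic regular vectors by the cells of their Brenier maps. For each class choose a representative $X'$ and include the score

$$W(x)=W_{X'}\big(x/(1+\varepsilon)\big)+d\log(1+\varepsilon).$$

Let $X$ be in the class of $X'$, and let $s$ be as in Lemma 5(b). Since $\Lambda\kappa\le C\log^{9/2}d$, we have $st\ge c\log^{3/2}d$. Hence the two Brenier maps satisfy

$$\|P_sT-P_sT'\|_2\le d^{-20}+2e^{-st}\sqrt d\le3d^{-20}.$$

Apply the left inequality of Lemma 5(b) to $X$ and the right one to $X'$. For every convex $1$-Lipschitz $F$,

$$\mathbf EF(X)\le\mathbf EF((1+\varepsilon)X')+5d^{-20}.\tag{9}$$

With Lemma 3, this yields

$$h(X)\le\mathbf EW(X)\le h(X')+\varepsilon d+5.$$

Exchanging $X$ and $X'$ gives $h(X')\le h(X)+\varepsilon d+5$. Thus $\mathbf EW(X)-h(X)\le2\varepsilon d+10$.

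*The second family.* For each isotropic regular $X$, fix a balancing matrix $A$. Partition the possible matrices into sets of diameter at most $1/d$ in operator norm. Classify $X$ by the set containing $A$ and by the cell of the Brenier map of $AX$.

Put $r=4/t$, $\sigma=r^{3/4}$ and $\bar\sigma^2=\sigma^2+r\sigma$. Our assumptions on $n$ give $1/d\le r\le\sigma\le1/2$. For each class choose a representative $X'$ with matrix $A'$, and include the potential $W$ of

$$X'+\zeta+\bar\sigma A'^{-1}Z.$$

Let $X$ be in this class. Couple $AX$ and $A'X'$ by applying their Brenier maps to the same Gaussian vector. By (7), $\|AX-A'X'\|_2\le3\sqrt d/t$. Hence both $A(X-X')$ and $A'(X-X')$ have $L^2$ norm at most $r\sqrt d$. Lemma 6, applied to $AX$, gives

$$h(X')\le h(X)+10r^{1/3}d+4.$$

Now take $Z$ independent of $(X,X',\zeta)$, and note that $\|A'\zeta+\sigma Z\|_2\le2\sigma\sqrt d$. We use Jensen's inequality, then (8) with $U=A'(X'+\zeta)$, and then Lemma 6 for $A'X'$:

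$$\begin{aligned}\mathbf EW(X)&\le\mathbf EW(X+\zeta+\sigma A'^{-1}Z)\\&\le h(A'X'+A'\zeta+\sigma Z)-\log|\det A'|+rd/\sigma\\&\le h(X')+10(2\sigma)^{1/3}d+4+rd/\sigma.\end{aligned}$$

Thus $\mathbf EW(X)-h(X)\le Cd\,t^{-1/4}$.

*Removing regularity.* Let $\mathcal W$ be the union of the two families. Its members are convex, $16d^2$-Lipschitz potentials of probability densities, and $\log|\mathcal W|\le\sqrt n$. For isotropic regular $X$ we have shown

$$\min_{W\in\mathcal W}\mathbf EW(X)\le h(X)+Cd\,r_n.\tag{10}$$

For a general isotropic log-concave $X$, take regular isotropic $X_j\to X$ in Wasserstein distance. Expectations of Lipschitz functions converge, and

$$\limsup_jh(X_j)\le\lim_j\mathbf EW_X(X_j)\le h(X)+4.$$

Since $d\,r_n\ge1$, (10) holds for $X$ too.

*Sampling error.* One-dimensional isotropic log-concave laws have uniformly exponential tails. By Chebyshev's inequality, except with probability $d^C/n$ over $S_1$, the whitened nominal vector has the form

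$$BX_0+b,\qquad X_0\text{ isotropic},\qquad\|B-I\|+|b|\le d^{-3}.\tag{11}$$

Passing from $X_0$ to this vector changes both sides of (10) by $O(1)$.

Each $W-W(0)$ has subexponential norm at most $Cd^{5/2}$ under the whitened law. By Bernstein's inequality, all the averages over $S_2$ are within $1$ of their means, except with probability $2\exp(\sqrt n-cn/d^5)$. So the empirical minimizer satisfies (10) up to an additive constant. Finally, $\mathbf E\hat W(X)-h(X)=D(f_0\|e^{-\hat W})$. ∎

## 5 Score Functions Imitating the $p$-value

### 5.1 Altering the Score Function

The values of $V(X)$ fluctuate by at most order $\sqrt d$, while the loss in Theorem 2 can be nearly of order $d$. However, the loss is the *mean* of $\hat W-V$, and adding a constant to a score does not change ranks. We show that smoothing the score makes the *variance* of the error $o(d)$.

Work in the whitened coordinates, and put

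$$w_n=\Big(\frac{\log^{14}d}{\log n}\Big)^{1/5},\qquad u_0=\frac{w_n^4}{\log^6d}.$$

Let $\hat W_u$ be the potential of $e^{-\hat W}$ convolved with $N(0,uI)$. Define

$$\bar W(x)=\frac1{u_0}\int_0^{u_0}\mathbf E\hat W_u(x+\sqrt u\,Z)\,du.\tag{12}$$

**Theorem 7.** *Suppose also that $\log n\ge\log^{14}d$. For every log-concave $f_0$, with probability at least $1-2n^{-1/2}$,*

$$\operatorname{Var}_{\mathbf P_0}(V-\bar W)\le Cw_nd,\qquad\int|\hat p_{\bar W}-p|\,d\mathbf P_0\le C\Big(\frac{w_nd}{v^2}\Big)^{1/3}.$$

*In particular, $\exp(O(\log^{14}d))$ samples give any fixed accuracy when $v^2/d$ is bounded below.*

### 5.2 Proof of Theorem 7

We first show that a little noise barely changes the centered log-density. Let $Y_u=X+\sqrt u\,Z$, with $Z$ independent of $X$. Denote its potential by $V_u$ and its Fisher information by $J(u)=\mathbf E|\nabla V_u(Y_u)|^2$.

**Lemma 8.** *For every log-concave $X$ and $u>0$, with $\theta^2=2uJ(u)$,*

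$$\operatorname{Var}\big(V(X)-V_u(Y_u)\big)\le4v\theta+4\theta^2.$$

**Proof.** Write $Y=Y_u$, and define

$$m=\mathbf E[V(X)\mid Y],\qquad B=\mathbf E[|Z|^2-d\mid Y].$$

Differentiating the Gaussian kernel gives $B=u(|\nabla V_u|^2-\Delta V_u)$. We have $0\preceq\nabla^2V_u\preceq I/u$ and $\mathbf E\Delta V_u=J(u)$. Apply (2) to $\nabla V_u$, which is allowed by a cutoff argument because this field has bounded derivative. We obtain

$$\mathbf EB^2=u^2\,\mathbf E\big[\|\nabla^2V_u\|^2+\langle\nabla^2V_u\nabla V_u,\nabla V_u\rangle\big]\le\theta^2.$$

Next we use a conditional version of the perspective argument in [FMW16]. The function $\beta V(x/\beta)$ is jointly convex in $x$ and $\beta>0$. By Prékopa's theorem,

$$\Theta(y,\beta)=-\log\int(2\pi u)^{-d/2}\exp\Big(-\beta V(x/\beta)-\frac{|x-y|^2}{2u}\Big)dx$$

is jointly convex, and $\Theta(y,1)=V_u(y)$. Rescaling $x$ gives

$$\Theta(\beta y,\beta)=-d\log\beta-\log\int(2\pi u)^{-d/2}\exp\Big(-\beta V(x)-\frac{\beta^2|x-y|^2}{2u}\Big)dx.$$

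At $\beta=1$, the first derivative of this expression is $m(y)+B(y)$. The second derivative is

$$k(y)=d+\mathbf E[|Z|^2\mid Y=y]-\operatorname{Var}\big(V(X)+|Z|^2\mid Y=y\big).$$

Put $g=m+B-V_u$. At $\beta=1$ we have $g=\partial_\beta\Theta+\langle y,\nabla_y\Theta\rangle-\Theta$, so

$$\nabla g=\nabla_y\partial_\beta\Theta+\nabla_y^2\Theta\,y.$$

Thus $\langle\nabla g,e\rangle$ is the Hessian of $\Theta$ evaluated on $(y,1)$ and $(e,0)$. This Hessian is positive semidefinite, so $\nabla g\nabla g^\top\preceq k\nabla^2V_u$.

By independence, $\operatorname{Var}(V(X)+|Z|^2)=v^2+2d$. The Brascamp–Lieb inequality and the law of total variance now give

$$\operatorname{Var}g\le\mathbf Ek=\operatorname{Var}(m+B)-v^2.$$

Since $v^2-\operatorname{Var}m=\mathbf E(V-m)^2$, it follows that

$$\operatorname{Var}g+\mathbf E(V-m)^2\le2v\theta+\theta^2.$$

Finally, $V-V_u=(V-m)+(g-B)$, and the two brackets are uncorrelated. Its variance is therefore at most $\mathbf E(V-m)^2+2\operatorname{Var}g+2\theta^2$. ∎

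**Proof of Theorem 7.** Condition on the event in Theorem 2, including (11), and let $X$ be the whitened nominal vector.

By approximation, Lemma 5(a) also holds for the isotropic vector $X_0$. For $a>0$, bound the entropy of $X_0+aZ/\kappa$ using the potential $W_{X_0}(x/(1+a))+d\log(1+a)$. Convexity and Lemmas 3 and 5(a) give

$$h(X_0+aZ/\kappa)\le h(X_0)+ad+5.$$

Adding independent noise increases entropy, so (11) implies $h(Y_u)-h(X)\le2\kappa\sqrt u\,d+5$.

De Bruijn's identity reads $\frac d{du}h(Y_u)=J(u)/2$, and $J$ is nonincreasing. Hence for $u\le u_0$,

$$2uJ(u)\le4\big(h(Y_u)-h(X)\big)\le Cw_n^2d.$$

Here we used $w_n^2d\ge1$. By Lemma 8 and $v\le\sqrt d$,

$$\operatorname{Var}\big(V(X)-V_u(Y_u)\big)\le Cw_nd.\tag{13}$$

The relative form of de Bruijn's identity is

$$\frac d{du}D(e^{-V_u}\|e^{-\hat W_u})=-\tfrac12\,\mathbf E|\nabla(V_u-\hat W_u)(Y_u)|^2.$$

Convolution does not increase the divergence. By (F1) and (11), $Y_u$ has Poincaré constant at most $C\log d$. Theorem 2 therefore gives

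$$\frac1{u_0}\int_0^{u_0}\operatorname{Var}\big((V_u-\hat W_u)(Y_u)\big)\,du\le\frac{C\log d}{u_0}\cdot\frac{d\log^7d}{\log n}=Cw_nd.\tag{14}$$

We obtain $V(X)-\bar W(X)$ from $V(X)-\hat W_u(Y_u)$ by conditioning on $X$ and averaging over $u$. So (13), (14) and Jensen's inequality prove the variance bound. Lemma 1(c) gives the bound on the $p$-value. ∎

## 6 A Finite-Sample Bound for Minimum Volume Sets and Its Converse

Theorem 2 and Lemma 1 give the following guarantee, simultaneously for all levels.

**Theorem 9.** *Let $A_\alpha$ be the regions (3) for the score $\hat W$. For every log-concave $f_0$, with probability at least $1-2n^{-1/2}$, the following hold for all $2n^{-1/4}\le\delta<\alpha<1$:*

$$\mathbf P_0(A_\alpha)\ge1-\alpha-n^{-1/4},\qquad\operatorname{vol}(A_\alpha)\le e^{Cd\,r_n/\delta}\operatorname{vol}(U_{1-\alpha+\delta}).$$

For fixed $\varepsilon$ and $\delta$, a sample of size $d^{C/(\varepsilon\delta)^4}$ thus matches $\operatorname{vol}(U_{1-\alpha+\delta})^{1/d}$ within a factor $1+\varepsilon$. The next theorem shows that $d\,r_n$ is optimal up to the factor $\log^7d$.

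**Theorem 10.** *Let $2\le d\le n\le e^{cd}$. For any procedure that outputs a set $A$, there is a convex body $K$ with the following property. When $f_0$ is uniform on $K$, with probability at least $1/2$,*

$$\mathbf P_0(A)<1/10\qquad\text{or}\qquad\operatorname{vol}(A)\ge e^{cd/\log n}\operatorname{vol}(K).$$

*Likewise, for any density estimator $\hat f$ there is such an $f_0$ for which $D(f_0\|\hat f)\ge cd/\log n$ with probability at least $1/2$.*

**Proof.** Let $m=\lceil C\log(nd)\rceil$ and $q=\lfloor d/m\rfloor$. For small $c$, the number $q$ exceeds any required constant.

Let $B$ be the unit ball of $\mathbf R^m$. Draw a rotation-invariant Poisson process of unit vectors $e$, and remove from $B$ every cap $\{\langle x,e\rangle>\sqrt3/2\}$. Let $\mu_1(x)$ be the expected number of caps containing $x$. Choose the intensity so that $\mu_1=1$ on the unit sphere.

A point $x\in B$ survives with probability $e^{-\mu_1(x)}\ge1/e$. Points whose pairwise angles exceed $60^\circ$ survive independently. For $a\in[0.8,0.9]$, the spherical measure of $\{e_1>a\}$ is of order $(1-a^2)^{(m-1)/2}/\sqrt m$. Hence $\mu_1(x)\ge c$ for $1-1/m\le|x|\le1$.

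Let $K$ be the product of $q$ independent copies $K_j$ of this body. We add a unit interval in each unused coordinate and suppress those coordinates below. Put $\omega_1=\mathbf E\operatorname{vol}(K_1)$ and $\omega=\omega_1^q$. Let $\mu(x)$ be the sum of $\mu_1$ over the blocks of $x$. Then $\bar f=e^{-\mu}/\omega$ is a probability density on $B^q$.

Two random directions lie within $60^\circ$ of each other with probability at most $e^{-m/8}$. Therefore $\operatorname{Var}\operatorname{vol}(K_1)\le e^{2-m/8}\omega_1^2$. Given $K$, draw $x_0,\dots,x_n$ independently and uniformly from it. Let $\mathcal E$ be the event that both of the following hold:

- $|\operatorname{vol}(K_j)/\omega_1-1|\le1/(10(n+1)d)$ for all $j$;
- in every block, the $n+1$ points have pairwise angles above $60^\circ$.

Chebyshev's inequality and a union bound give $\mathbf P(\mathcal E)\ge0.99$ when $C$ is large.

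On $\mathcal E$, we have $\omega/2\le\operatorname{vol}(K)\le2\omega$ and $\operatorname{vol}(K)^{-(n+1)}\le2\omega^{-(n+1)}$. By independent survival, the joint density of the points, restricted to $\mathcal E$, is at most $2\prod_i\bar f(x_i)$.

Under $\bar f$ the blocks are independent, and each contributes to $\mu$ a term in $[0,1]$ with mean at least some $c_1>0$. By Hoeffding's inequality, every set $A$ satisfies

$$\int_A\bar f\le e^{-c_1^2q/2}+e^{-c_1q/2}\operatorname{vol}(A)/\omega.$$

Let $A$ be computed from $x_1,\dots,x_n$, and put $\Gamma=e^{c_1q/4}$. Then

$$\mathbf P\big(x_0\in A,\ \operatorname{vol}(A)\le\Gamma\operatorname{vol}(K)\big)\le0.01+2e^{-c_1^2q/2}+4e^{-c_1q/4}\le\frac1{20}.\tag{15}$$

So the event $\{\mathbf P_0(A)\ge1/10,\ \operatorname{vol}(A)\le\Gamma\operatorname{vol}(K)\}$ has probability at most $1/2$. The same is then true for some fixed $K$.

For the second claim, define $L$ by $4e^{2L+2}=\Gamma$, and take $A=\{\hat f\ge e^{-2L-2}/(2\omega)\}$. On $\mathcal E$ we have $\operatorname{vol}(A)\le\Gamma\operatorname{vol}(K)$. If also $D(f_0\|\hat f)\le L$, then $\mathbf P_0(A)\ge1/2$, by Markov's inequality as in Lemma 1(b). By (15), $\mathbf P(D(f_0\|\hat f)\le L)\le0.11$. Since $L\ge cd/\log n$, the claim follows. ∎

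## 7 Anomaly Detection Algorithm

**Algorithm 1**

**1. Input:** nominal data $S=S_1\cup S_2\cup S_3$, a false alarm level $\alpha$, and a test point $\eta$.

**2. Training Stage:**

(a) Whiten all points with the empirical mean and covariance of $S_1$.

(b) Choose $\hat W\in\mathcal W$ with the smallest average on $S_2$.

(c) Set $W=\hat W$ for the volume guarantee of Theorem 9, or $W=\bar W$ from (12) for the $p$-value guarantee of Theorem 7.

**3. Testing Stage:** Compute $\hat p_W(\eta)$ from (3), and flag $\eta$ if $\hat p_W(\eta)<\alpha$.

**Remark 1.** Lemma 1(a) does not use log-concavity. False alarm control therefore survives a failure of the model.

**Remark 2.** The gap between $p$-values and densities occurs within a single class. Multiply the densities of Theorem 10 in dimension $d/2$ by a standard Gaussian in the other $d/2$ coordinates. Then $v^2=d/4$, so Theorem 7 applies. Yet bounded Kullback–Leibler loss still requires $e^{\Omega(d)}$ samples.

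**Remark 3.** After the Jacobian correction for whitening, the average of $\hat W$ on $S_2$ estimates $h(f_0)$ within $Cd\,r_n$. Thus $d^{O(\varepsilon^{-4})}$ uniform points determine $\operatorname{vol}(K)^{1/d}$ within a factor $1+\varepsilon$, for every convex body $K$. This complements the negative result of [El11] for $\operatorname{vol}(K)$ itself.

**Remark 4.** The family $\mathcal W$ is obtained from a covering argument, and step 2(b) is an exhaustive search. We claim no useful running time, and we have not optimized the constants or the powers of $\log d$.

## 8 Conclusions

For log-concave nominal densities and subexponential sample sizes, we have determined the minimax log-likelihood loss and the minimax excess log-volume up to a power of $\log d$. Both are of order $d/\log n$. When the log-density has variance of order $d$, the optimal $p$-value can be learned from quasi-polynomially many samples.

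The geometric reason is (9). Up to a dilation by $1+\varepsilon$ and a negligible additive error, the expectations of convex Lipschitz functions under an isotropic log-concave law are determined by $\exp(O(\log^7d/\varepsilon))$ bits. It remains open whether the logarithmic gap can be closed, and whether an efficient algorithm attains these sample sizes.
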